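# The Price of Sample-Adaptive Corruption Is Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for robust learning depend on when the data are corrupted. An *oblivious* adversary alters the distribution before a sample is drawn, whereas an *adaptive* adversary inspects the sample and then alters it. Blanc and Valiant showed that an algorithm that tolerates the first with $n$ examples tolerates the second with $O(n^4\log^2 d/\varepsilon^4)$ examples. Here $d$ bounds the number of ways to corrupt a point, and $\varepsilon$ is the loss in success probability. We determine the optimal overhead. For constant $\varepsilon$ it is $\Theta(n^3\log^2 d)$: subsampling attains it, and for some tasks no algorithm does better. The dependence of subsampling on $\varepsilon$ is $\varepsilon^{-2}$, up to a logarithmic factor that appears only for very small $\varepsilon$. If corruptions share no common budget, its optimal exponent of $n$ is $5/2$. As a consequence, $O(\varepsilon^{-2})$ random vertices determine the value of dense Max-Cut to within $\varepsilon$, which is optimal and improves on $O(\varepsilon^{-4})$.

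## 1 Introduction

A basic difficulty in robust learning is that data are often filtered or edited by someone who has already seen them. For example, a curator may discard a tenth of a dataset using a rule fitted to that same dataset. The remaining examples are no longer independent, so guarantees proved for a shifted distribution need not apply.

A simple remedy is to collect $m$ examples and run the algorithm on a random subsample of $n$. Blanc et al. (2022) asked whether adaptive adversaries can always be reduced to oblivious ones. Blanc & Valiant (2025) proved that subsampling does so with $m$ polynomial in $n$. Their work leaves open the true cost of adaptivity.

We settle this question, adapting one step from the robust rejection sampling of Park et al. (2022). To calibrate prediction sets under an unknown covariate shift, they let one source sample serve every weight function in an uncertainty set. We use this step in a covering argument to control all of the adversary's strategies at once, for an arbitrary algorithm. Two other steps of our proof resemble theirs: they find the worst weights greedily, and they pass one-sided confidence bounds through a monotone statistic.

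The table gives the worst-case sample size $m$ that subsampling needs, for $n\ge2$ and $\varepsilon$ below an absolute constant.

| Corruptions | Best earlier bound known to us | This paper |
|---|---|---|
| Any cost of degree $d$ | $O(n^4\log^2d/\varepsilon^4)$ | $\Theta(n^3\log^2d/\varepsilon^2)$ if $\log\frac1\varepsilon\le n^{1/3}$ |
| Deletions | $O(n^4/\varepsilon^4)$ | $\Theta(n^3/\varepsilon^2)$ |
| No common budget | $O(n^4\log^2d/\varepsilon^4)$ | $\Theta(n^{5/2}\log^2d/\varepsilon^2)$ if $\log\frac1\varepsilon\le n^{1/6}$ |
| Dense Max-Cut ($n=d=2$) | $O(1/\varepsilon^4)$ | $\Theta(1/\varepsilon^2)$ |

We also show that $\Omega(n^3\log^2d)$ examples can be necessary for every algorithm, whether or not it subsamples.

**Related work.** The closest work is Blanc & Valiant (2025), whose model we adopt and whose theorem gives the first three earlier bounds. Canonne et al. (2023) separated the two adversaries for Gaussian mean testing. The separations we are aware of are at most quadratic in $n$ and linear in $\log d$.

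Estimating Max-Cut from a random induced subgraph goes back to Goldreich et al. (1998). Alon et al. (2003) showed that $\tilde O(\varepsilon^{-4})$ vertices suffice for dense constraint satisfaction problems (CSPs). Rudelson & Vershynin (2007) removed the logarithm for arity two, and Mathieu & Schudy (2008) gave a greedy proof. Appendix A credits the other ideas we use.

## 2 Background on Statistical Adversaries

### 2.1 Corruption Model

**Costs.** Let $\mathcal X$ be a finite set. A *cost* is a function $\rho:\mathcal X^2\to[0,\infty]$ with $\rho(x,x)=0$. It has *degree* at most $d$, where $d\ge2$, if every set $\Gamma(x)=\{y:\rho(x,y)<\infty\}$ has at most $d$ elements. Three cases are of special interest, with $\eta\in(0,1]$:

- **Deletion:** the only move is to a symbol $\varnothing$, at cost $1/\eta$. Here $d=2$.
- **Replacement:** $\rho(x,y)=1/\eta$ for all $y\ne x$. Here $d=|\mathcal X|$.
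- **Budget-free:** $\rho$ takes only the values $0$ and $\infty$.

**Oblivious adversary.** Fix $f:\mathcal X^n\to[0,1]$, such as the probability that an algorithm fails on a given input. Let $F(\mu)=\mathbb E_{\mu^n}f$. Let $\Pi(\nu)$ be the set of laws $\pi$ of pairs $(x,y)$ with $x\sim\nu$ and $\mathbb E\rho(x,y)\le1$, and let $\mu_\pi$ be the law of $y$. Define
$$\mathrm{Obl}(\nu)=\max_{\pi\in\Pi(\nu)}F(\mu_\pi).$$

**Adaptive adversary.** This adversary sees $(x_1,\dots,x_m)\sim P^m$, where $m\ge n$. It chooses $y_1,\dots,y_m$ with $\frac1m\sum_i\rho(x_i,y_i)\le1$. With $I_1,\dots,I_n$ distinct uniformly random indices, define
$$\mathrm{Ada}_m(P)=\mathbb E_x\max_y\,\mathbb E_I f(y_{I_1},\dots,y_{I_n}).$$

Symmetrizing $f$ changes neither value, so we take $f$ to be symmetric. We write $\ell=\log(2d)>1$ and $\langle\varphi,\nu\rangle=\sum_x\varphi(x)\nu(x)$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

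### 2.2 Rejection Sampling Interpretation

Suppose that distributions $\mu$ and $R$ satisfy $\mu\le bR$. Draw $Z\sim R^k$ and independent uniforms $V_i$, and accept $Z_i$ if $V_i\le\mu(Z_i)/(bR(Z_i))$ (von Neumann, 1951). All $k$ proposals are accepted with probability $b^{-k}$, and given this event they are i.i.d. from $\mu$. Thus, for every $\Psi\ge0$,
$$\mathbb E_{\mu^k}\Psi\le b^k\,\mathbb E_{R^k}\Psi.\tag{1}$$

Under deletion, an oblivious adversary is exactly a rejection sampler. Park et al. (2022) guard against unknown weights by maximizing over them on the observed sample, which hands the choice to an adaptive adversary. Our problem asks how much such a step can cost for a general statistic.

## 3 Subsampling Under Adaptive Corruption

### 3.1 Problem Formulation

Let $G(n,m,d)$ be the supremum of $\mathrm{Ada}_m(P)-\mathrm{Obl}(P)$ over all $\mathcal X$, $P$, $f$ and costs of degree at most $d$. Let $G_0(n,m,d)$ be the same supremum over budget-free costs. An algorithm that fails with probability at most $\delta$ against oblivious adversaries fails, after subsampling, with probability at most $\delta+G$ against adaptive ones. Our goal is to determine $G$ and $G_0$.

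### 3.2 Greedy Worst-Case Corruptions

The *influence* of a point $y$ at $\mu$ is
$$g_\mu(y)=\mathbb E_{Z\sim\mu^{n-1}}f(y,Z)-F(\mu)\in[-1,1].$$
An optimal adversary is greedy: it moves each point to the option with the largest influence, after paying a price $\theta\ge0$ per unit of cost. The resulting *potential* is
$$\varphi_{g,\theta}(x)=\max_{y\in\Gamma(x)}\{g(y)-\theta\rho(x,y)\}.$$
It is nondecreasing in $g$ and nonincreasing in $\theta$. It lies in $[-1,1]$ whenever $g$ does.

Fix a distribution $\nu_0$ and $t\in[0,1)$. Let $\Phi_t$ be the set of potentials $\varphi=\varphi_{g_\mu,\theta}$ for which some joint law $\pi$, with marginals $\nu$ and $\mu$, satisfies $(1-t)\nu_0\le\nu\le2\nu_0$ and
$$y\in\Gamma(x)\ \text{ and }\ \varphi(x)=g_\mu(y)-\theta\rho(x,y)\qquad\text{whenever }\pi(x,y)>0.\tag{2}$$
These potentials control changes in the oblivious value (see Appendix B.1 for a proof).

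**Lemma 1.** *For every distribution $\nu_1\le2\nu_0$,*
$$\mathrm{Obl}(\nu_1)-\mathrm{Obl}(\nu_0)\le n\int_0^1\sup_{\varphi\in\Phi_t}\langle\varphi,\nu_1-\nu_0\rangle\,dt.$$

### 3.3 Approximate Influences

A sample from $\mu$ estimates $g_\mu$ very accurately at points typical of $\mu$, and less accurately elsewhere. An overestimate at any option spoils the potential. By (2), an underestimate matters only at options that the adversary uses. We therefore estimate $g_\mu$ by a lower confidence bound. For an integer $M\ge1$, put
$$r_M=\frac{\ell}{M}+\sqrt{\frac{\ell+\log M}{nM}},$$
which decreases in $M$. Appendix B.2 proves the following.

**Lemma 2.** *There is a rule, depending only on $f$, $d$ and $M$, that maps $Z\in\mathcal X^{2nM}$ to a function $\tilde g_Z:\mathcal X\to[-1,1]$ with the following property. For every $\mu$, if $Z\sim\mu^{2nM}$, then*
$$\mathbb E\,(\tilde g_Z(y)-g_\mu(y))_+^2\le\frac1{dM^2}\ \text{ for all }y,\qquad \mathbb E\,\langle(g_\mu-\tilde g_Z)_+^2,\mu\rangle\le Cr_M^2.$$

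### 3.4 Rejection Sampling Strategy

Every $\mu$ appearing in $\Phi_t$ has importance weights at most $2d$ relative to a single proposal distribution. Rejection sampling therefore lets one proposal sample serve all of them, which limits the number of distinct potentials. Write $\|\cdot\|$ for the $L^2(\nu_0)$ norm and $\kappa=(1-t)^{-1/2}$.

**Lemma 3.** *For every $M\ge1$, some subset of $\Phi_t$ with at most $e^{4nM\ell}$ elements is a $C\kappa r_M$-net of $\Phi_t$.*

The proof is in Appendix B.3. Chaining these nets gives our main upper bound (see Appendix B.4).

**Theorem 1.** *Let $u=m/\ell^2$. Then*
$$G(n,m,d)\le C\,\frac{n^{3/2}+n\log^{3/2}(2+u)}{\sqrt u},\qquad G_0(n,m,d)\le C\,\frac{n^{5/4}+n\log^{3/2}(2+u)}{\sqrt u}.$$
*In particular, $m=O\big((n^3+n^2\log^3\frac1\varepsilon)\log^2d/\varepsilon^2\big)$ gives $G\le\varepsilon$. For $G_0$, the term $n^3$ can be replaced by $n^{5/2}$.*

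For bounded degree, and for replacement, the logarithmic term can be removed (see Appendix B.5).

**Theorem 2.** *We have $G(n,m,d)\le Cn^{3/2}\sqrt{d\ell/m}$. For replacement costs, $\mathrm{Ada}_m(P)-\mathrm{Obl}(P)\le Cn^{3/2}\sqrt{\log(2|\mathcal X|)/m}$.*

## 4 Lower Bounds and Applications

### 4.1 Optimality

Both leading terms in Theorem 1 are sharp (see Appendices B.6 and B.7).

**Theorem 3.** *For $2\le n\le m$ and $u=m/\ell^2$,*
$$G(n,m,d)\ge c\min\{1,n^{3/2}/\sqrt u\},\qquad G_0(n,m,d)\ge c\min\{1,n^{5/4}/\sqrt u\}.$$

No other reduction avoids the cubic overhead (see Appendix B.8).

**Theorem 4.** *For all $d\ge2$ and all $n$ above an absolute constant, there are a cost of degree at most $d$ and a testing problem such that:*

1. *some test using $n$ examples errs with probability at most $0.1$ against every oblivious adversary;*
2. *every test using $m\le cn^3\log^2d$ examples errs with probability at least $0.4$ for some hypothesis and some adaptive adversary.*

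When $d=2$, the constructions for both theorems use only deletions.

### 4.2 Dense Constraint Satisfaction

A CSP of arity $n$ on $N$ vertices assigns a payoff in $[0,1]$ to each $n$-tuple of vertices carrying labels from $[d]$. Its value, $\mathrm{val}$, is the maximum over labelings of the average payoff on tuples of distinct vertices. Draw $m$ vertices independently and uniformly, treating repeats as separate vertices. Let $\mathrm{val}_m$ be the value of the induced instance.

**Corollary 1.** *For $n\le m\le N$,*
$$\mathbb E|\mathrm{val}_m-\mathrm{val}|\le G_0(n,m,d)+Cn/\sqrt m.$$
*Hence, for fixed $n$ and $d$, a sample of $O(\varepsilon^{-2})$ vertices estimates $\mathrm{val}$ to within $\varepsilon$ with probability at least $0.9$. Conversely, for $n\ge2$, some instances have $\mathbb E\,\mathrm{val}_m-\mathrm{val}\ge c\min\{1,n^{5/4}\ell/\sqrt m\}$.*

The proof is in Appendix B.9. For Max-Cut, $\varepsilon^{-2}$ is optimal for every estimator based on a vertex sample. Indeed, on a complete bipartite graph the task is to estimate the fraction of vertices on one side.

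## 5 Conclusion

Protection against an adversary who sees the sample costs a cubic number of examples in the worst case, and subsampling achieves this. For very small $\varepsilon$, the sample sizes in Theorems 1 and 3 still differ by a factor of at most $O(\log^3(1/\varepsilon))$. We also do not know whether the exponent $5/2$ for budget-free costs is optimal among algorithms that do not subsample.

## A Additional Related Work

**Subsampling.** Thams et al. (2023) show that a weighted resample of size $o(\sqrt m)$ inherits i.i.d. testing guarantees when the weights are known. Here the weights are chosen after seeing the sample. Barak et al. (2011) prove a subsampling theorem for general dense CSPs. Such theorems are sometimes quoted with a sample size linear in $\log d$. Corollary 1 with $n=2$ shows that the dependence must be quadratic.

**Techniques.** Lemma 1 is a continuous form of the greedy hybrid argument of Mathieu & Schudy (2008). Describing a strategy by a short sample is the idea behind Maurey's empirical method and the sampling arguments of Goldreich et al. (1998). The exponential inequality in Lemma 2 is used by Cesa-Bianchi et al. (2007). Ghost samples, Dudley's chaining and the reverse martingale property of U-statistics are classical. The row and checker test in Appendix B.6 adapts the annotated protocol for the index problem (Chakrabarti et al., 2009).

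## B Proofs

### B.1 Proof of Lemma 1

We first note that
$$|\mathrm{Obl}(\nu)-\mathrm{Obl}(\nu')|\le n\,\mathrm{TV}(\nu,\nu').\tag{3}$$
Given $\pi\in\Pi(\nu)$, apply its transition kernel to $\min(\nu,\nu')$ and leave the rest of $\nu'$ in place. This yields an element of $\Pi(\nu')$ whose second marginal is within $\mathrm{TV}(\nu,\nu')$ of $\mu_\pi$, proving (3).

Let $\nu_t=(1-t)\nu_0+t\nu_1$ and $v(t)=\mathrm{Obl}(\nu_t)$. By (3), $v$ is Lipschitz. It thus suffices to bound $v'(t)$ at each $t\in(0,1)$ where it exists.

Let $\pi$ attain $v(t)$, and put $\mu=\mu_\pi$ and $g=g_\mu$. Then $\langle g,\mu\rangle=0$. For any $\mu'$, as $\tau\downarrow0$,
$$F((1-\tau)\mu+\tau\mu')=F(\mu)+\tau n\langle g,\mu'\rangle+O(\tau^2).\tag{4}$$
For any $\nu$, linear programming duality gives
$$\max_{\pi'\in\Pi(\nu)}\langle g,\mu_{\pi'}\rangle=\min_{\theta\in[0,2]}\{\theta+\langle\varphi_{g,\theta},\nu\rangle\}.\tag{5}$$
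Values $\theta>2$ are unnecessary because $|\varphi_{g,\theta}|\le1$. By (4) and the optimality of $\pi$, both sides of (5) equal $0$ at $\nu=\nu_t$.

For $s\in(0,t)$, let $\pi_s$ and $\theta_s$ solve (5) at $\nu_{t-s}$. We have $(1-\tau)\pi+\tau\pi_s\in\Pi(\nu_{t-\tau s})$, so (4) gives
$$-s\,v'(t)\ge n\big(\theta_s+\langle\varphi_{g,\theta_s},\nu_{t-s}\rangle\big)\ge-ns\,\langle\varphi_{g,\theta_s},\nu_1-\nu_0\rangle.$$
The last step uses $\theta_s+\langle\varphi_{g,\theta_s},\nu_t\rangle\ge0$.

Let $s\to0$ along a sequence with $\theta_s\to\theta$, and set $\varphi=\varphi_{g,\theta}$. Then $v'(t)\le n\langle\varphi,\nu_1-\nu_0\rangle$. By continuity, $\theta$ solves (5) at $\nu_t$, so
$$0=\theta+\langle\varphi,\nu_t\rangle\ge\theta+\mathbb E_\pi[g(y)-\theta\rho(x,y)]\ge0.$$
Equality forces (2). Since $(1-t)\nu_0\le\nu_t\le2\nu_0$, we conclude that $\varphi\in\Phi_t$. $\square$

### B.2 Proof of Lemma 2

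Write $g=g_\mu$.

**One block.** Take $Z_1,\dots,Z_{2n}$ i.i.d. from $\mu$. For $j\ge n$, let $U_j$ be the average of $f(Z_I)$ over $n$-subsets $I\subseteq[j]$. Let $h_j(y)$ be the average of $f(y,Z_I)$ over $(n-1)$-subsets $I\subseteq[j]$, minus $U_j$. Then $|h_j|\le1$, $\mathbb Eh_j(y)=g(y)$, and
$$U_{j+1}-U_j=\tfrac n{j+1}\,h_j(Z_{j+1}).$$
The variable $U_{j+1}$ is the conditional expectation of $U_j$ given the unordered first $j+1$ points. Hence $\mathbb E(U_{j+1}-U_j)^2=\operatorname{Var}U_j-\operatorname{Var}U_{j+1}$.

Put $h=\frac1n\sum_{j=n}^{2n-1}h_j$ and $\sigma^2(y)=\mathbb Eh(y)^2$. By Jensen's inequality and telescoping,
$$g^2\le\sigma^2,\qquad\langle\sigma^2,\mu\rangle\le\tfrac4n\operatorname{Var}U_n\le\tfrac1n.\tag{6}$$

**The rule.** Compute $h$ on $M$ disjoint blocks. Let $\bar h(y)$ and $s(y)$ be the averages of $h(y)$ and $h(y)^2$ over the blocks. With $\lambda_j=2^{-j}$ and $t_j=\ell+3j$, set
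$$L_j=\bar h-\lambda_js-\frac{t_j}{\lambda_jM},\qquad\tilde g_Z=\max\Big\{-1,\ \sup_{j\ge1}L_j\Big\}.$$

**Overestimation.** For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Thus, at each $y$,
$$\mathbb E\exp\{\lambda_jM(\bar h-\lambda_js-g)\}\le\big((1+\lambda_jg)e^{-\lambda_jg}\big)^M\le1.$$
So $\mathbb P(L_j-g>z)\le e^{-t_j-\lambda_jMz}$. Integrating and summing over $j$,
$$\mathbb E(\tilde g_Z-g)_+^2\le\sum_{j\ge1}\frac{2e^{-t_j}}{\lambda_j^2M^2}=\frac1{dM^2}\sum_{j\ge1}(4e^{-3})^j\le\frac1{dM^2}.$$

**Underestimation.** Take the least $j$ with $\lambda_j^2sM\le t_j$. Then $\bar h-L_j\le2t_j/(\lambda_jM)$. If $j=1$, this is at most $C\ell/M$.

If $j>1$, then $4\lambda_j^2sM>t_{j-1}\ge t_j/2$, so it is at most $C\sqrt{t_js/M}$. In this case $4^{j-1}<M$, and so $t_j\le C(\ell+\log M)$. In both cases,
$$(g-\tilde g_Z)_+\le|g-\bar h|+C\ell/M+C\sqrt{(\ell+\log M)s/M}.$$
Now square, use $\mathbb E(g-\bar h)^2\le\sigma^2/M$ and $\mathbb Es=\sigma^2$, and apply (6). $\square$

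### B.3 Proof of Lemma 3

Let $R$ be the law of a uniform element of $\Gamma(x)$, where $x\sim\nu_0$. Take $\varphi\in\Phi_t$ with its $\pi,\nu,\mu,\theta$. Then
$$\mu(y)\le\sum_{x:\,y\in\Gamma(x)}2\nu_0(x)\le2d\,R(y).$$

Let $k=2nM$, $Z\sim\mu^k$ and $\tilde\varphi=\varphi_{\tilde g_Z,\theta}$. For every $x$,
$$(\tilde\varphi(x)-\varphi(x))_+^2\le\sum_{y\in\Gamma(x)}(\tilde g_Z(y)-g_\mu(y))_+^2.$$
When $\pi(x,y)>0$, (2) gives $\varphi(x)-\tilde\varphi(x)\le g_\mu(y)-\tilde g_Z(y)$. Since $\nu_0\le\kappa^2\nu$, Lemma 2 yields $\mathbb E\|\tilde\varphi-\varphi\|^2\le\delta^2$, where $\delta=C\kappa r_M\ge1/M$.

By Markov's inequality, the curve $\mathcal C_Z=\{\varphi_{\tilde g_Z,\theta}:\theta\ge0\}$ passes within $2\delta$ of $\varphi$ with probability at least $3/4$. By (1), it does so with probability at least $\frac34(2d)^{-k}$ when $Z\sim R^k$.

Let $\mathcal N\subseteq\Phi_t$ have pairwise distances above $6\delta$. For fixed $Z$, points of $\mathcal C_Z$ near distinct members of $\mathcal N$ are more than $2\delta$ apart. Order these points by $\theta$. Their consecutive differences have constant sign and sum pointwise to at most $2$ in absolute value, so their squared norms sum to at most $4$.

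Thus $\mathcal C_Z$ is near at most $1+\delta^{-2}\le1+M^2$ members of $\mathcal N$. Taking expectations under $R^k$,
$$|\mathcal N|\le\tfrac43(1+M^2)e^{2nM\ell}\le e^{4nM\ell}.$$
A maximal such $\mathcal N$ is a $6\delta$-net. $\square$

### B.4 Proof of Theorem 1

Assume $u\ge n^2$, since otherwise the bounds are trivial. Let $P_m$ be the empirical law of $m$ draws from $P$. The empirical law of the pairs $(x_i,y_i)$ lies in $\Pi(P_m)$. Comparing subsampling with and without replacement gives
$$\mathrm{Ada}_m(P)\le\mathbb E\,\mathrm{Obl}(P_m)+n^2/(2m).\tag{7}$$

**Doubling.** Draw $x_1,x_1',\dots,x_m,x_m'$ independently from $P$, with empirical law $\nu_0$. Use independent uniform signs $\xi_i$ to keep one point of each pair, and let $\nu_1$ be the empirical law of the kept points. The sets $\Phi_t$ do not depend on the signs, so Lemma 1 gives
$$\mathbb E\,\mathrm{Obl}(P_m)-\mathbb E\,\mathrm{Obl}(P_{2m})\le n\,\mathbb E\!\int_0^1\!\mathcal R_t\,dt,\tag{8}$$
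where
$$\mathcal R_t=\mathbb E_\xi\sup_{\varphi\in\Phi_t}W_\varphi,\qquad W_\varphi=\frac1{2m}\sum_i\xi_i\big(\varphi(x_i)-\varphi(x_i')\big).$$
The variable $W_\varphi$ is linear in $\varphi$, is sub-Gaussian with variance proxy $\|\varphi\|^2/m$, and satisfies $|W_\varphi|\le\|\varphi\|$.

**Radius.** Every $\varphi\in\Phi_t$ has $\|\varphi\|\le\kappa D$ with $D=1$. For budget-free costs we may take $D=n^{-1/2}$. Indeed, (2) and (6) then give $\|\varphi\|^2\le\kappa^2\langle g_\mu^2,\mu\rangle\le\kappa^2/n$. This is the only difference between the two cases.

**Chaining.** Let $M_j=2^j\lceil\ell/D\rceil$ for $0\le j\le J=\lceil\log_2u\rceil$. Decompose $\varphi$ along its nearest points in the corresponding nets of Lemma 3. The increment from level $j$ to level $j+1$ has norm at most $C\kappa r_{M_j}$ and takes at most $e^{12nM_j\ell}$ values. The sub-Gaussian maximal inequality gives
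$$\mathcal R_t\le\frac{C\kappa}{\sqrt m}\Big(D\sqrt{nM_0\ell}+\sum_{j<J}r_{M_j}\sqrt{nM_j\ell}\Big)+C\kappa\,r_{M_J}.$$
Put $\Lambda=\log(2+u)$. Since $n\le u$, we have $\ell+\log M_j\le C\ell\Lambda$. Therefore
$$D\sqrt{nM_0\ell}\le C\ell\sqrt{nD},\qquad r_{M_j}\sqrt{nM_j\ell}\le2^{-j/2}\ell\sqrt{nD}+C\ell\sqrt\Lambda,\qquad r_{M_J}\le C\sqrt{\Lambda/u}.$$
It follows that $\mathcal R_t\le C\kappa(\sqrt{nD}+\Lambda^{3/2})/\sqrt u$. Note that $\int_0^1\kappa\,dt=2$.

Finally, sum (8) over the sample sizes $m,2m,4m,\dots$. The sum of the bounds is at most a constant times the first. Also $\mathbb E\,\mathrm{Obl}(P_{2^jm})\to\mathrm{Obl}(P)$ by (3). The theorem follows from (7), because $n^2/m\le n/\sqrt u$. $\square$

### B.5 Proof of Theorem 2

We use the following inequality of Maurer (2016). If $|\psi_i(s)-\psi_i(s')|\le\|a_i(s)-a_i(s')\|_2$ for all $i,s,s'$, then, with independent uniform signs,
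$$\mathbb E\sup_s\sum_i\xi_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,k}\xi_{ik}\,a_i(s)_k.$$

Replacing $\theta\rho$ by $\min\{\theta\rho,2\}$ leaves every potential unchanged, and a maximum is 1-Lipschitz. With $R$ as in Appendix B.3, $\mathbb E_\xi\sup_{\Phi_t}\sum_i\xi_i\varphi(x_i)$ is therefore at most $\sqrt2$ times
$$\mathbb E\sup_{\mu\le2dR}\sum_{i,\,y\in\Gamma(x_i)}\xi_{iy}\,g_\mu(y)+\mathbb E\sup_\theta\sum_{i,\,y\in\Gamma(x_i)}\xi_{iy}\min\{\theta\rho(x_i,y),2\}.$$

For the second term, write $\min\{\theta\rho,2\}=\int_0^2\mathbf 1(\theta\rho>z)\,dz$ and sort the at most $md$ summands by cost. Doob's maximal inequality bounds the term by $4\sqrt{md}$.

For the first term, recall from Appendix B.2 that $g_\mu=\mathbb E_{\mu^{2n}}h$ with $|h|\le1$. By Jensen's inequality and (1), for $\lambda>0$,
$$\mathbb E_\xi\sup_\mu e^{\lambda\sum\xi_{iy}g_\mu(y)}\le(2d)^{2n}\,\mathbb E_{R^{2n}}\mathbb E_\xi\, e^{\lambda\sum\xi_{iy}h(y)}\le e^{2n\ell+\lambda^2md/2}.$$
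Optimizing over $\lambda$ bounds the term by $2\sqrt{mdn\ell}$.

The points $x_i'$ are handled in the same way, so $\mathcal R_t\le C\sqrt{dn\ell/m}$. For replacement costs, $\varphi(x)=\max\{g_\mu(x),z\}$ for some constant $z\in[-1,1]$. Two coordinates per point then suffice, giving $\mathcal R_t\le C\sqrt{n\ell/m}$.

Both claims are trivial if $m<n^2$. Otherwise they follow by summing (8) and applying (7), as before. $\square$

### B.6 The Lower Bound Construction

Fix $K\ge n\ge2$. For $d\ge3$, let $L=\lfloor\log_2(d-1)\rfloor$. The distribution $P$ gives mass $1/2$ to each of two kinds of points, uniformly within each kind:

- A *row* $(a,i,j,\beta)$ has a group $a\in[K]$, indices $i,j\in[L]$ and a bit $\beta$. At no cost it may become an *answered row* $(a,i,j;v)$, for any $v\in\mathbb F_2^L$ with $v_j=\beta$.
- A *checker* $(a,r)$ has $r\in\mathbb F_2^L$. At no cost it may become an *answered checker* $(a,r;z)$, for any $z\in\mathbb F_2^L$.

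Any row, answered or not, may be deleted at a cost specified later. There are no other moves, so the degree is at most $2^L+1\le d$. A row and a checker *clash* if they share a group and $v\cdot r\ne z_i$. Unanswered points are read as $v=\beta e_j$ and $z=0$.

For $d=2$, put $L=1$ and allow only the deletion of rows. In this case checkers never clash, and two rows clash if they share a group and have different bits.

In both cases $L\ge c\ell$. Call $(a,i,j)$ a *cell*, and let $Q=KL^2$ be the number of cells.

**Lemma 4.** *Suppose an oblivious corruption of $P$ leaves mass $\alpha$ on rows, and let $\lambda=n^2(\alpha-\frac14)_+/(8K)$. Then $n$ draws contain a clash with probability at least $\lambda/(\lambda+3)\ge\frac14\min\{1,\lambda\}$.*

*Proof.* Let $q$ be the probability that two draws clash. In a given cell, let $w_0,w_1$ be the probabilities that its two rows are kept. Each of these rows has $P$-mass $1/(4Q)$.

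Suppose $d\ge3$, and corrupt the two rows independently. If both are kept, their answers differ. For half of the vectors $r$, one of them then clashes with the checker $(a,r)$, whatever that checker answers. The checkers of a group have mass $1/(2K)$. Counting both orders of the two draws,
$$q\ge\frac1{2K}\sum_{\text{cells}}\frac{w_0w_1}{4Q}\ge\frac1{2K}\sum_{\text{cells}}\frac{w_0+w_1-1}{4Q}=\frac{\alpha-1/4}{2K}.$$
For $d=2$, the first inequality is an equality by the definition of a clash.

Let $Y$ count clashing pairs, so $\mathbb EY=\binom n2q\ge\lambda$. A fixed point clashes with a fresh draw with probability at most $1/K\le1/n$. Hence $\mathbb EY^2\le(\mathbb EY)^2+3\mathbb EY$. For $\lambda>0$, the claim follows from $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. $\square$

**Majority strategy.** Given $m$ draws from $P$, let $B_a[i,j]$ be the majority bit in cell $(a,i,j)$, with ties broken by fair coins. Delete the rows that disagree with it. If $d\ge3$, answer each remaining row with the $i$th row of the matrix $B_a$, and each checker with $B_ar$. The result has no clash. Let $A$ and $T$ be the numbers of kept and deleted rows.

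**Lemma 5.** *We have $\mathbb EA=(\frac14+\Delta)m$ and $\mathbb ET=(\frac14-\Delta)m$, where $\Delta\ge c\min\{1,\sqrt{Q/m}\}$. Both variances are at most $m/4$.*

*Proof.* Let $S$ be the difference between the two bit counts in one cell. Then $\mathbb E(A+T)=m/2$ and $\Delta=Q\,\mathbb E|S|/(2m)$. With $\sigma^2=\mathbb ES^2=m/(2Q)$, we have $\mathbb ES^4\le\sigma^2+3\sigma^4$. Hölder's inequality gives
$$\mathbb E|S|\ge\sigma^3/\sqrt{\mathbb ES^4}\ge\tfrac12\min\{\sigma^2,\sigma\}.$$
Changing one draw changes each of $A$ and $T$ by at most $1$, so the Efron–Stein inequality bounds the variances. $\square$

### B.7 Proof of Theorem 3

**Budget-free case.** Let deletion be free, and take $K=\lceil n^{3/2}\rceil$. Put $k=\lceil n/4\rceil$ and $H(\alpha)=\mathbb P(\mathrm{Binom}(n,\alpha)\ge k)$. Then
$$H'(\alpha)=n\,\mathbb P(\mathrm{Binom}(n-1,\alpha)=k-1),\qquad|H''|\le n^2.$$
By Stirling's formula, $H'\le C_1\sqrt n$ everywhere, for some constant $C_1\ge1$. Likewise, $H'\ge c\sqrt n$ on $[\frac14,\frac14+\frac1{4\sqrt n}]$. With $\gamma=1/(128C_1)$, let
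$$f=\tfrac12\,\mathbf 1(\text{no clash})+\gamma\,\mathbf 1(\text{at least }k\text{ rows}).$$

Consider an oblivious adversary with row mass $\alpha$, and put $s=\min\{1,\sqrt n(\alpha-\frac14)_+\}$. By Lemma 4, a clash has probability at least $s/64$. Also $H(\alpha)\le H(\frac14)+C_1s$. Hence $\mathrm{Obl}(P)\le\frac12+\gamma H(\frac14)$.

For the majority strategy, compare with sampling with replacement, and expand $H(A/m)$ around $\mathbb EA/m$. By Lemma 5,
$$\mathrm{Ada}_m(P)\ge\tfrac12+\gamma\big(H(\tfrac14+\Delta)-n^2/m\big).$$
The gap is therefore at least $\gamma\big(c\min\{1,n^{5/4}L/\sqrt m\}-n^2/m\big)$. This proves the claim for $m\ge C_0n^2$, with $C_0$ a large constant.

For budget-free costs, $\mathrm{Ada}_m$ is nonincreasing in $m$. To see this, restrict an optimal corruption of $m+1$ points to a random $m$ of them. The constant lower bound at $m=\lceil C_0n^2\rceil$ thus extends to smaller $m$.

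**General case.** For bounded $n$ the claim follows from $G\ge G_0$, so let $n$ be large. Take $K=n$ and $f=\mathbf 1(\text{no clash})$. Let deletion cost $1/\eta$, where $\eta=\frac14-\frac\Delta2\ge\frac18$. An oblivious adversary leaves row mass $\alpha\ge\frac14+\frac\Delta2$, so Lemma 4 gives
$$\mathrm{Obl}(P)\le1-\tfrac1{64}\min\{1,n\Delta\}.$$

The adaptive adversary follows the majority strategy until its budget runs out. This leaves $E=(T-\lfloor\eta m\rfloor)_+$ disagreeing rows. Lemma 5 gives $\Delta m\ge\Delta^2m\ge cn$, so $E\le(T-\mathbb ET-\Delta m/4)_+$ for large $n$. Chebyshev's inequality and the bound $(z-s)_+\le z^2/(4s)$ give
$$\mathbb P(E>0)\le\frac4{\Delta^2m},\qquad\mathbb EE\le\frac1{4\Delta}.$$
A clash requires the subsample to contain one of these $E$ rows. Therefore
$$1-\mathrm{Ada}_m(P)\le\min\Big\{\mathbb P(E>0),\frac{n\,\mathbb EE}m\Big\}\le\frac4{\Delta^2m}\min\{1,n\Delta\}.$$
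For large $n$, the gap is at least $\frac1{128}\min\{1,n\Delta\}\ge c\min\{1,n^{3/2}L/\sqrt m\}$. $\square$

### B.8 Proof of Theorem 4

Take $K=n$, and let deletion cost $1/\eta$ with $\eta=\frac14-\frac{216}n$. For binary matrices $B=(B_a)_{a\in[K]}$, define $P_B$ as follows. It draws the kind of point, and the cell or the pair $(a,r)$, as $P$ does. It then answers according to $B$, as in the majority strategy. For $d=2$, it instead gives each row the bit $B_a$. The task is to test $P$ against the family $\{P_B\}$.

**Oblivious adversaries.** Points drawn from $P_B$ can only be deleted, so they never clash. Under $P$, Lemma 4 applies with $\lambda\ge27$, so a clash appears with probability at least $0.9$. Testing for a clash proves the first claim.

**Adaptive adversaries.** Under $P$, use the majority strategy. Under $P_B$, give each row a fresh fair bit and delete the minority in each cell, breaking ties by fair coins. In either case, do nothing if more than $\eta m$ deletions are needed.

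Under $P$, flipping all the bits of a cell, along with its tie-breaking coin, flips that entry of $B$ and preserves the set of minority positions. So $B$ is uniform and independent of the cells, checkers and minority positions in the sample. Consequently, with $B$ uniform under the alternative, the two corrupted samples can be coupled to agree whenever $T\le\eta m$.

It remains to bound $\mathbb P(T>\eta m)$. If $m\le n^{1/3}$, it is at most the probability that two draws share a cell, which is at most $m^2/n\le n^{-1/3}$. Now let $n^{1/3}<m\le cn^3L^2$, with $c$ small and $n$ large. Lemma 5 gives $\Delta\ge432/n$, so $\eta m-\mathbb ET\ge\Delta m/2$. Hence
$$\mathbb P(T>\eta m)\le\frac1{\Delta^2m}\le Cn^{-1/3}.$$
For large $n$, the two error probabilities of any test therefore sum to at least $0.8$. $\square$

### B.9 Proof of Corollary 1

Take $\mathcal X=[N]\times[d]$, let $P$ be uniform on $[N]\times\{1\}$, and allow labels to be changed for free. Let $f$ be the payoff. Then $\mathbb E\,\mathrm{val}_m=\mathrm{Ada}_m(P)$. Applying an optimal oblivious corruption independently to each point shows that $\mathrm{Ada}_m(P)\ge\mathrm{Obl}(P)$.

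An oblivious corruption is a randomized labeling. The average payoff on distinct vertices is multilinear in the label distributions, so a deterministic labeling maximizes it. Thus $|\mathrm{Obl}(P)-\mathrm{val}|\le n^2/N$.

Changing one sampled vertex changes $\mathrm{val}_m$ by at most $n/m$, so $\operatorname{Var}(\mathrm{val}_m)\le n^2/m$. Since $\min\{1,n^2/N\}\le n/\sqrt m$, the displayed bound follows. Theorem 2 and Markov's inequality give the statement for fixed $n$ and $d$.

For the converse, the budget-free instance of Appendix B.7 has rational $P$. Represent each point $x$ by $NP(x)$ vertices, for a suitable large $N$. Let its labels enumerate $\Gamma(x)$, with repetitions if necessary. Then $\mathbb E\,\mathrm{val}_m=\mathrm{Ada}_m(P)$ and $\mathrm{val}\le\mathrm{Obl}(P)+n^2/N$, so the bound of Theorem 3 applies. $\square$
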